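# Confidence Intervals for Discovered Effects without a Multiplicity Penalty, with Application to Subgroup Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A researcher estimates $K$ effects and reports the $R$ largest. The standard intervals controlling the false coverage rate on this list have length of order $\sqrt{\log(eK/R)}$, and at any single $R$ this order is unavoidable in the worst case. We prove a conservation law showing that no configuration of effects can make many list lengths this difficult. We give closed-form intervals, valid in finite samples for every $R$ and every vector of Gaussian means, whose expected length averaged over $\log R$ is bounded independently of $K$. On the same average, their centers are asymptotically as accurate as unselected estimates. We also find the exact price of selection. If the list may be cut anywhere between $R_1$ and $R_2$, with $R_2/R_1\to\infty$, the minimax length is asymptotically the uncorrected length times $\sqrt{\log(K/R_1)/\log(R_2/R_1)}$. No prior, sparsity or separation is assumed. The conservation law extends to weakly correlated estimates.

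**Key Words:** false coverage rate, winner's curse, selective inference, Tweedie's formula, subgroup analysis

## 1 Introduction

An experiment with several treatments and many covariates yields a long table of subgroup effects, and only the top of the table gets reported. The reported estimates are too large, and their usual intervals cover too rarely. The accepted remedy widens the intervals by an amount that grows with the size of the table.

Ratkovic and Tingley (2017) sought something better. Their LASSOplus method widens intervals according to the number of effects *discovered*, however many were examined. They support this with simulations and an appeal to Benjamini and Yekutieli (2005). The theorem of Benjamini and Yekutieli, however, uses a level that depends on the number of candidates. This leaves a basic question: must valid intervals for discovered effects lengthen as the search grows?

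We answer this question for ranked lists of Gaussian estimates.

First, we introduce the *two-count correction*. It counts the estimates above two points, one on each side of the cutoff. The ratio of the counts recenters the intervals, and their product sets the length. The false coverage rate is controlled for every list length and every mean vector.

Second, we show that the length obeys a conservation law. Averaged over list lengths on the logarithmic scale, the expected half-length of the 95% intervals is at most $2.72+O(1/\log K)$ standard errors. With different tuning, the root mean squared error of the corrected estimates averages at most $1+o(1)$ standard errors. For the usual intervals and estimates, the corresponding worst-case averages grow like $\sqrt{\log K}$.

Third, we determine what happens when only some list lengths are acceptable, with exact constants. For example, suppose a researcher will report at most $\sqrt K$ effects and lets the procedure place the cut. She needs intervals asymptotically $\sqrt2$ times the uncorrected length, and no procedure does better. Had she fixed the cut in advance, the factor would be of order $\sqrt{\log K}$.

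Section 2 reviews existing approaches. Sections 3 and 4 present the method and its properties. Section 5 treats the correlated estimates that arise in subgroup analysis, and Section 6 concludes. Proofs are in the appendices.

## 2 Selection and Multiplicity

We observe standardized estimates

$$Y_k=\theta_k+Z_k,\qquad k=1,\dots,K,$$

where $\theta\in\mathbb R^K$ is fixed and arbitrary. Until Section 5, the $Z_k$ are independent standard normal variables. Write $Y_{(1)}\ge\dots\ge Y_{(K)}$, and let $S_R$ index the $R$ largest estimates, with ties broken by index. Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and upper tail, and put $z_q=\bar\Phi^{-1}(q)$. The level $\alpha\in(0,1)$ is fixed.

**Definition 1 (False Coverage Rate).** Sets $C_i$, $i\in S_R$, are *valid* if

$$\mathbb E_\theta\Big[\frac1R\sum_{i\in S_R}\mathbf 1(\theta_i\notin C_i)\Big]\le\alpha\qquad\text{for every }\theta\in\mathbb R^K.$$

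We measure sets by their mean length, and point estimates by their root mean squared error:

$$\ell_R=\frac1R\sum_{i\in S_R}|C_i|,\qquad \rho_R=\Big\{\frac1R\sum_{i\in S_R}(\widehat\theta_i-\theta_i)^2\Big\}^{1/2}.$$

### 2.1 Standard Practice: Widening the Usual Interval

Benjamini and Yekutieli (2005) prove that $Y_i\pm z_{\alpha R/(2K)}$ is valid. Frostig and Benjamini (2025) shorten the outward end of such intervals. Simultaneous coverage of the selected effects is studied by Benjamini, Hechtlinger and Stark (2019).

Other methods adapt to the number of close competitors, and approach the uncorrected interval when the winners stand out (Zrnic and Fithian, 2024; see also "Adapting to Effective Multiplicity," 2026). They give little relief when many effects compete. Indeed, at $\theta=0$, valid intervals that contain $Y_i$ must have mean length at least of order $\sqrt{\log(K/R)}$ as $K/R\to\infty$.

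### 2.2 Conditional and Empirical Bayes Approaches

Conditioning on selection also gives valid intervals (Weinstein, Fithian and Benjamini, 2013; Andrews, Kitagawa and McCloskey, 2024). Their expected length can be infinite (Kivaranovic and Leeb, 2021; Hoff and Tokdar, 2025). Selecting on a noisy copy of the data keeps lengths bounded, but the reported effects are then not the observed leaders (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025).

Efron (2011) corrects selection bias with Tweedie's formula. If the estimates have marginal density $f$, the posterior mean and variance are $y+(\log f)'(y)$ and $1+(\log f)''(y)$. Simon and Simon (2013) give a bootstrap counterpart. Empirical Bayes intervals can be short, with coverage averaged over a distribution of effects (Zhao and Hwang, 2012; Xie, 2026). Our method is a finite-difference relative of Tweedie's formula whose guarantees hold at each fixed $\theta$.

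### 2.3 Comparing Methods across List Lengths

The top ten, top hundred and top thousand are different inferential problems, so we give each order of magnitude about the same weight. For a window $1\le R_1\le R_2<K$, define

$$\langle f\rangle=\frac1\Omega\sum_{R=R_1}^{R_2}w_Rf_R,\qquad w_R=\log\frac{R+2}{R+1},\qquad \Omega=\log\frac{R_2+2}{R_1+1}.$$

The *full window* is $R_1=1$, $R_2=K-1$. About half of its weight falls on lists shorter than $\sqrt K$, so this average emphasizes severe selection. We know of no earlier valid procedure shown to keep $\sup_\theta\langle\mathbb E_\theta\ell\rangle$ bounded as $K$ grows.

## 3 The Two-Count Correction: The Proposed Method

### 3.1 Estimates and Intervals

Fix $R<K$ and a lag $\lambda>0$. The two counts are

$$A_R=\#\{k:Y_k>Y_{(R+1)}-\lambda\},\qquad B_R=1+\#\{k:Y_k\ge Y_{(R+1)}+\lambda\}.$$

For $i\in S_R$, the corrected estimate is

$$\widehat\theta_i=Y_i-\frac1{2\lambda}\log\frac{A_R}{B_R}.\tag{1}$$

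The interval is $C_i=\{t:|t-\widehat\theta_i|\le H_R\}$, where

$$H_R=\frac{\lambda^2+2\log(2/\alpha)+D_R}{2\lambda},\qquad D_R=\log\frac{A_RB_R}{R^2}.\tag{2}$$

If $H_R<0$, the interval is empty and counts as a failure to cover.

The shift in (1) is the slope of the log tail count at the cutoff, and $D_R$ is its second difference. A steep slope signals a large bias, but a bias shared by the whole list can be subtracted. Only curvature lengthens the intervals. The number of candidates appears in neither formula.

### 3.2 Extensions

Two extensions follow directly from the validity of (2), established below.

**Simultaneous coverage.** At level $\alpha/R$, the expected number of failures is at most $\alpha$. With $\lambda=\sqrt{2\log(2R/\alpha)}$, the half-length is then $\lambda+D_R/(2\lambda)$. This is a Bonferroni correction over the discoveries alone, as Ratkovic and Tingley proposed, made valid by recentering and a curvature term.

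**Cuts chosen from the data.** Let $G$ be the set of values $\min(2^j,K-1)$, $j\ge0$. Given any data-dependent $\widehat R<K$, use the intervals for the smallest element of $G$ that is at least $\widehat R$, at level $\alpha/(2|G|)$. The proportion of failures is at most twice the sum of the proportions over $G$, so these intervals are valid. The term $\log(2/\alpha)$ grows by only $\log\log K+O(1)$.

## 4 Statistical Properties of the Two-Count Correction

We begin with two preliminary results. We then establish coverage and the conservation law, and finally give the minimax results.

### 4.1 Preliminary Results

The first result bounds the spread of the errors on the list by the curvature.

**Lemma 1.** *For every $\theta$, $R<K$ and $\lambda>0$,*

$$\mathbb E_\theta\Big[e^{-(\lambda^2+D_R)/2}\,\frac1R\sum_{i\in S_R}\cosh\{\lambda(\widehat\theta_i-\theta_i)\}\Big]\le1.$$

**Proof:** *See Appendix A.*

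The second shows that curvature cannot accumulate. It involves no probability.

**Lemma 2.** *For every $Y\in\mathbb R^K$ and $\lambda>0$, we have $\sum_{R=1}^{K-1}w_RD_R\le3$.*

**Proof:** *See Appendix A.*

The reason is a symmetry. When two estimates lie within $\lambda$ of each other, the lower one increases $D$ for a cut at the higher one. The higher one decreases $D$ for a cut at the lower one. Under logarithmic weights, these contributions nearly cancel.

### 4.2 Coverage and the Conservation Law

**Proposition 1 (Finite-Sample Coverage).** *The intervals (1)–(2) are valid for every $K\ge2$, $R<K$ and $\lambda>0$.*

**Proof:** *See Appendix B.*

Put $c_\alpha=\sqrt{2\log(2/\alpha)+\alpha/e}$. Then $c_{0.05}<2.72$, and $c_\alpha/z_{\alpha/2}\to1$ as $\alpha\to0$.

**Proposition 2 (Conservation Law).** *Take the full window, so that $\Omega=\log\{(K+1)/2\}$. For every $K\ge2$ and every $\theta\in\mathbb R^K$:*

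1. *With $\lambda=c_\alpha$,*
$$\langle\mathbb E_\theta\ell\rangle\le2c_\alpha+\frac3{c_\alpha\Omega}.$$
2. *With $\lambda=\Omega^{-1/4}$ and a universal constant $C$,*
$$\langle\mathbb E_\theta\rho\rangle\le1+C\,\Omega^{-1/2}.$$

**Proof:** *See Appendix B.*

By Markov's inequality, the list lengths at which the expected interval length exceeds $x$ carry weight $O(1/x)$, uniformly in $K$ and $\theta$.

### 4.3 The Exact Price of Selection

For a general window with $R_1<R_2$, define

$$v=\frac{\log(K/R_1)}{\log(R_2/R_1)}\ge1.$$

The next two results hold along any sequence of triples $(K,R_1,R_2)$ with $R_2/R_1\to\infty$. The ratio may diverge arbitrarily slowly, and $v$ need not stay bounded. Competing procedures may be randomized and may report arbitrary measurable sets.

**Proposition 3 (Averages over a Window).**

1. *Over all point estimators,*
$$\inf\ \sup_\theta\langle\mathbb E_\theta\rho\rangle=(1+o(1))\sqrt v.$$
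*The estimates (1) with $\lambda=v^{-1/2}\Omega^{-1/4}$ attain this value.*
2. *The intervals (1)–(2) with $\lambda=c_\alpha/\sqrt v$ satisfy $\sup_\theta\langle\mathbb E_\theta\ell\rangle\le(2c_\alpha+o(1))\sqrt v$. Every family of procedures valid at each $R$ in the window satisfies $\sup_\theta\langle\mathbb E_\theta\ell\rangle\ge(2z_{\alpha/2}-o(1))\sqrt v$.*

**Proof:** *See Appendices B and C.*

The constants in part 2 do not match, and we leave that gap open. There is no gap when the procedure may place the cut.

**Proposition 4 (Minimax Length).** *Consider procedures that choose $R\in[R_1,R_2]$ from the data and report valid sets for all of $S_R$. Over these procedures,*

$$\inf\ \sup_\theta\mathbb E_\theta\ell_R=(1+o(1))\,2z_{\alpha/2}\sqrt{\frac{\log(K/R_1)}{\log(R_2/R_1)}}.$$

*This value is attained by a randomized procedure whose intervals share one nonrandom length.*

**Proof:** *See Appendices C and D.*

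The construction borrows the Gaussian splitting device of Tian and Taylor (2018), Rasines and Young (2023) and Leiner et al. (2025). Unlike those methods, it reports exactly the leaders in the original data.

**Corollary 1.** *There is $c>0$, depending only on $\alpha$, such that for all $R<K$, every valid procedure with fixed list length $R$ has $\sup_\theta\mathbb E_\theta\ell_R\ge c\sqrt{\log(eK/R)}$.*

**Proof:** *See Appendix C.*

Thus no length that depends on $R$ alone can be valid for all $K$, however the intervals are centered. Every list length has a difficult $\theta$, while Proposition 2 shows that every $\theta$ has few difficult list lengths.

## 5 Application to Subgroup Analysis

### 5.1 Correlated Estimates

Estimated subgroup effects are rarely independent. Let $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and may be unknown and singular.

**Assumption 1.** For a known integer $m\ge1$ and a known $\varepsilon\in[0,1/6]$, each row of $\Sigma$ has at most $m$ entries exceeding $\varepsilon$ in absolute value.

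For $R\le K-2m$, replace the two counts by

$$\begin{aligned}A_R&=m+\#\{k:Y_k\ge Y_{(R+2m)}-\lambda(1+3\varepsilon)\},\\ B_R&=m+\#\{k:Y_k\ge Y_{(R+2m)}+\lambda(1-3\varepsilon)\}.\end{aligned}\tag{3}$$

**Proposition 5 (Conservation under Dependence).** *Under Assumption 1, the intervals (1)–(2) with counts (3) are valid in finite samples. Suppose also that $\varepsilon\sqrt{\log K}\to0$ and $\log m=o(\sqrt{\log K})$ as $K\to\infty$. On the window $[1,K-2m]$:*

1. *With $\lambda=c_\alpha$, $\ \sup_\theta\langle\mathbb E_\theta\ell\rangle\le2c_\alpha+o(1)$.*
2. *With $\lambda\to0$ slowly enough, $\ \sup_\theta\langle\mathbb E_\theta\rho\rangle\le1+o(1)$.*

**Proof:** *See Appendix E.*

The condition on $m$ is nearly necessary. Suppose the estimates form independent groups of $m\le\sqrt K$ identical copies. Every list with $R\le m$ then repeats a single winner. Corollary 1 forces a worst-case average length at least of order $\log m/\sqrt{\log K}$.

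### 5.2 Scope of the Method

In a Gaussian linear model with known error variance, take $Y_k$ to be the standardized least squares coefficients. If $\|\Sigma\|_{\rm op}\le p$, each row of $\Sigma$ has squared norm at most $p$. Assumption 1 then holds, for large $K$, with $\varepsilon=1/\log K$ and $m=\lceil p\log^2K\rceil$. So $\log p=o(\sqrt{\log K})$ suffices.

When the candidates outnumber the observations, the result applies to one-at-a-time regressions. The targets are then the marginal coefficients, and $\Sigma$ is the Gram matrix of the normalized columns. Residualizing interactions on their lower-order terms, as Ratkovic and Tingley recommend, removes one systematic source of correlation among those columns. To rank effects by absolute size, apply the method to $(Y,-Y)$ with $m$ doubled.

Our results assume Gaussian estimates with known standard errors. The bound of Proposition 2 also improves on the Benjamini–Yekutieli length only once $K$ is moderately large, since $c_\alpha>z_{\alpha/2}$.

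## 6 Conclusion

A large search biases the leading estimates, but it need not make them much more uncertain. The uncertainty left after recentering is controlled by a curvature term that cancels across list lengths. The remaining cost is the factor $\sqrt v$, which depends on how much freedom there is in placing the cut.

Two questions remain. One is whether $c_\alpha$ can be replaced by $z_{\alpha/2}$ in Proposition 2 by some other procedure. The other is what should replace list length when subgroups overlap too heavily for Assumption 1.

## A Preliminaries

We use the Gaussian change of measure

$$\mathbb E\big[e^{\mu Z_i-\mu^2/2}g(Y)\big]=\mathbb E\,g(Y+\mu\Sigma\mathbf e_i),\qquad g\ge0,\ \mu\in\mathbb R,\tag{4}$$

where $\mathbf e_i$ is the $i$th unit vector. In Appendices A–D, $\Sigma=I$ and ties have probability zero.

### A.1 Proof of Lemma 1

By (1) and (2), the quantity inside the expectation equals

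$$\frac12\sum_{i\in S_R}\frac{e^{\lambda Z_i-\lambda^2/2}}{A_R}+\frac12\sum_{i\in S_R}\frac{e^{-\lambda Z_i-\lambda^2/2}}{B_R}.$$

By (4), it suffices to show that, almost surely,

$$\sum_i\frac{\mathbf 1\{i\in S_R(Y+\lambda\mathbf e_i)\}}{A_R(Y+\lambda\mathbf e_i)}\le1,\qquad\sum_i\frac{\mathbf 1\{i\in S_R(Y-\lambda\mathbf e_i)\}}{B_R(Y-\lambda\mathbf e_i)}\le1.\tag{5}$$

Let $T_i$ be the $R$th largest of the coordinates other than $i$. It equals $Y_{(R+1)}$ if $i\in S_R$ and $Y_{(R)}$ otherwise. After coordinate $i$ is shifted, it is on the list exactly when it exceeds $T_i$. In that case $T_i$ is the $(R+1)$th largest entry of the shifted vector.

The indices contributing to the first sum form the set $J=\{i:Y_i>Y_{(R)}-\lambda\}$. Since $T_i\le Y_{(R)}$ and no coordinate decreases, $A_R(Y+\lambda\mathbf e_i)\ge|J|$ for each $i\in J$.

The indices contributing to the second sum form $J'=\{i:Y_i>Y_{(R+1)}+\lambda\}$. For these, $T_i=Y_{(R+1)}$ and the other members of $J'$ do not move. Hence $B_R(Y-\lambda\mathbf e_i)\ge1+(|J'|-1)$. This proves (5). ∎

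### A.2 Proof of Lemma 2

We prove a version for every window. Put $\omega_r=\log(1+1/r)\le1/r$ and

$$a(r)=\#\{k:Y_k>Y_{(r)}-\lambda\},\qquad b(r)=1+\#\{k:Y_k\ge Y_{(r)}+\lambda\}.$$

Write $r\sim s$ when $|Y_{(r)}-Y_{(s)}|<\lambda$. The ranks $s\sim r$ are exactly those with $b(r)\le s\le a(r)$. Therefore

$$\log\frac{a(r)}r=\sum_{s>r,\ s\sim r}\omega_{s-1},\qquad\log\frac r{b(r)}=\sum_{s<r,\ s\sim r}\omega_s.$$

Multiply the difference by $\omega_r$ and sum over $r_1\le r\le r_2$, where $r_1\ge2$.

A related pair $r<s$ inside this range contributes $\omega_r(\omega_{s-1}-\omega_s)$. Summing over all $s>r$ telescopes, so these pairs contribute at most $\sum_{r\ge2}\omega_r^2\le1$. Pairs with one rank below $r_1$ contribute negatively. For a given $r$, the pairs with $s>r_2$ contribute $\omega_r\log_+\{a(r)/r_2\}$. Thus

$$\sum_{r=r_1}^{r_2}\omega_r\log\frac{a(r)b(r)}{r^2}\le1+\sum_{r=r_1}^{r_2}\omega_r\log_+\frac{a(r)}{r_2}.\tag{6}$$

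With $r=R+1$, we have $w_R=\omega_r$ and $D_R=\log\{a(r)b(r)/r^2\}+2\omega_{r-1}$. Also $\sum_{r\ge2}2\omega_r\omega_{r-1}\le2$. Taking $r_j=R_j+1$ gives

$$\sum_{R=R_1}^{R_2}w_RD_R\le3+\sum_{r\le r_2}\omega_r\log_+\frac{a(r)}{r_2}.\tag{7}$$

For the full window $r_2=K$, and the last sum vanishes. ∎

### A.3 Bounding the counts

Let $S$ be any random set of at most $n\le K$ indices, and let $x>0$. Then

$$\sum_i\mathbb E\big[e^{xZ_i-x^2/2}\mathbf 1(i\in S)\big]\le n\exp\{x\sqrt{2\log(K/n)}\}.\tag{8}$$

Put $h=\sqrt{2\log(K/n)}$. If $x\ge h$, the right side is at least $K$, which bounds the left side. Otherwise, apply Hölder's inequality with $i$ drawn uniformly. For $s\in(0,1)$, it bounds the left side by $K(n/K)^{1-s}e^{x^2/(2s)}$. Taking $s=x/h$ gives (8). Only marginal normality was used.

As in A.1, $a(r)$ counts the indices $i$ with $i\in S_r(Y+\lambda\mathbf e_i)$. So (4) and (8) give

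$$\mathbb E\,a(r)\le r\exp\{\lambda\sqrt{2\log(K/r)}\}.\tag{9}$$

## B Coverage and Upper Bounds

**Coverage.** If $|\widehat\theta_i-\theta_i|>H_R$, then

$$\cosh\{\lambda(\widehat\theta_i-\theta_i)\}\ge\tfrac12e^{\lambda H_R}=\alpha^{-1}e^{(\lambda^2+D_R)/2}.$$

Proposition 1 now follows from Lemma 1. This passage from an expectation bound to false coverage is the familiar e-value argument (Xu, Wang and Ramdas, 2024).

**Length and error in terms of curvature.** Put $Q=\lambda^2+\langle\mathbb ED\rangle$. Since $\cosh\ge1$, Lemma 1 gives $\mathbb Ee^{-\lambda H_R}\le\alpha/2$. The inequality $\max(-x,0)\le e^{-\lambda x}/(e\lambda)$ then yields

$$\mathbb E\ell_R=2\,\mathbb E\max(H_R,0)\le2\,\mathbb EH_R+\frac\alpha{e\lambda}.$$

Averaging,

$$\langle\mathbb E\ell\rangle\le(Q+c_\alpha^2)/\lambda.\tag{10}$$

Next, $x\mapsto\cosh(\lambda\sqrt x)$ is convex. The mean of the hyperbolic cosines in Lemma 1 is therefore at least $\cosh(\lambda\rho_R)$. Jensen's inequality gives

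$$\mathbb E\log\cosh(\lambda\rho_R)\le(\lambda^2+\mathbb ED_R)/2.$$

Since $\log\cosh$ is convex, $\log\cosh(\lambda\langle\mathbb E\rho\rangle)\le Q/2$. Using $\cosh x\ge1+x^2/2$,

$$\langle\mathbb E\rho\rangle^2\le2(e^{Q/2}-1)/\lambda^2.\tag{11}$$

**The full window.** Lemma 2 gives $Q\le\lambda^2+3/\Omega$. Substituting into (10) and (11) proves Proposition 2. ∎

**A general window.** Let $h=\sqrt{2\log(K/r_2)}$ and $x_r=\log(r_2/r)$. For $r\le r_2$ and $s\in(0,1)$,

$$\lambda\sqrt{2\log(K/r)}\le\lambda h+\lambda\sqrt{2x_r}\le g+sx_r,\qquad g=\lambda h+\frac{\lambda^2}{2s}.$$

By (9) and Jensen's inequality,

$$\mathbb E\log_+\frac{a(r)}{r_2}\le\log\big(1+e^{g-(1-s)x_r}\big).$$

The right side decreases in $x_r$. Also $\omega_r=x_r-x_{r+1}$ and $x_{r_2+1}\ge-1$. The expectation of the last sum in (7) is therefore at most

$$\int_{-1}^\infty\log\big(1+e^{g-(1-s)x}\big)\,dx\le\frac{(g+1)^2/2+\pi^2/6}{1-s}.$$

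Fix $\delta>0$ and an upper bound $\lambda_0$ on $\lambda$. Taking $s$ small, this is at most $(1+\delta)\lambda^2\log(K/R_2)+C(\delta,\lambda_0)$. Since $\Omega=\log(R_2/R_1)+O(1)$, we obtain, uniformly in $\theta$,

$$Q\le(1+\delta+o(1))\lambda^2v+\{3+C(\delta,\lambda_0)\}/\Omega.$$

Insert $\lambda^2v=c_\alpha^2$ in (10) and $\lambda^2v=\Omega^{-1/2}$ in (11). Letting $\delta\downarrow0$ proves the upper bounds in Proposition 3. ∎

## C Lower Bounds

A posterior distribution is unaffected by selection based on the data (Dawid, 1994). We construct a prior under which the leading effects have nearly normal posteriors with variance close to $v$. Put $\Lambda=\log(R_2/R_1)\to\infty$, so that $\log(K/R_1)=v\Lambda$.

### C.1 The prior

**Lemma 3.** *Fix $\delta\in(0,1/2)$. There are numbers $u\ge v/\{(1+\delta)(1+3\delta)\}$ and i.i.d. priors on the $\theta_k$ with the following property. Call $k$ regular if the posterior of $\theta_k$ is within total variation distance $\delta$ of a normal law with variance $u$. Then*

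$$\mathbb E\max_{R_1\le R\le R_2}\frac{\#\{k\in S_R:k\text{ is not regular}\}}R\to0.$$

**Proof.** If $v\le(1+\delta)(1+3\delta)$, take $u=1$ and a sufficiently diffuse normal prior. Every index is then regular.

Otherwise put $u=v/(1+3\delta)$ and $\kappa=1-1/u$, so that $\delta/(1+\delta)\le\kappa\le1$. Let $\theta_k=-\sqrt u\,\xi_k$, where $\xi_k$ has density $C^{-1}e^{(u-1)\xi^2/2}$ on $[1,X]$. The normalizer $C$ increases continuously from $0$ to $\infty$ with $X$. Choose $X$ so that $C\sqrt u=e^{(v+\delta)\Lambda}$.

Put $\eta_k=-\sqrt u\,Y_k$. The leading estimates have the smallest $\eta_k$. Completing the square, the joint density of $(\xi_k,\eta_k)$ is

$$\frac{R_1e^{-\delta\Lambda}}K\,e^{\kappa\eta^2/2}\,\phi(\xi-\eta)\,\mathbf 1(1\le\xi\le X).\tag{12}$$

The posterior of $\xi_k$ is thus $\mathcal N(\eta_k,1)$ truncated to $[1,X]$. With $M=z_{\delta/2}$, index $k$ is regular whenever $1+M\le\eta_k\le X-M$.

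We claim that $\kappa X^2/2>(1+2\delta)\Lambda$ for large $\Lambda$. If not, $X=O(\sqrt\Lambda)$ and

$$\log(C\sqrt u)\le u\kappa X^2/2+\log X+\tfrac12\log u\le(1+3\delta)u\Lambda=v\Lambda.$$

This contradicts the choice of $X$.

By (12), the expected number of indices with $\eta_k<1+M$ is at most

$$R_1e^{-\delta\Lambda}\int_{-\infty}^{1+M}e^{\eta^2/2}\Phi(\eta-1)\,d\eta=o(R_1).$$

The integral is finite because the integrand is at most $e^{\eta-1/2}$ for $\eta\le1$.

Now integrate (12) over $\eta\in[X-M-1,X-M]$. For large $\Lambda$, the expected number of indices with $\eta_k\le X-M$ is at least

$$(1-\delta)R_1e^{-\delta\Lambda}e^{\kappa(X-M-1)^2/2}\ge R_2e^{\delta\Lambda/2}.$$

This count is binomial, so it exceeds $R_2$ with probability tending to one. On that event, a member of $S_{R_2}$ can be irregular only if $\eta_k<1+M$. The lemma follows. ∎

### C.2 Intervals

Write $z=z_{\alpha/2}$. For a regular index, a set $C_k$ fails to cover with posterior probability at least $2\bar\Phi(|C_k|/(2\sqrt u))-\delta$. The function $2\bar\Phi$ is convex on $[0,\infty)$, so it lies above its tangent at $z$ there. That tangent is at most one on $[0,\infty)$. Hence, for every index,

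$$\Pr(\theta_k\notin C_k\mid Y)\ge\alpha-2\phi(z)\Big(\frac{|C_k|}{2\sqrt u}-z\Big)-\delta-\mathbf 1(k\text{ is not regular}).$$

For a randomized procedure, we also condition on its independent random seed.

Average over $S_R$ and take expectations. Validity bounds the left side by $\alpha$, so Lemma 3 gives

$$\mathbb E\ell_R\ge2\sqrt u\,\Big\{z-\frac\delta{2\phi(z)}-o(1)\Big\}.\tag{13}$$

The supremum over $\theta$ is at least this prior average. Letting $\delta\downarrow0$ proves the lower bound in Proposition 4. The lower bound in Proposition 3(2) is the special case where $R$ is drawn independently of the data, with probabilities $w_R/\Omega$.

For Corollary 1, note that the lower bound holds along every sequence with $R_2/R_1\to\infty$. There is therefore an integer $M_0\ge2$ such that the minimax length is at least $z\sqrt v$ whenever $R_2/R_1\ge M_0$. If $M_0R<K$, the window $[R,M_0R]$ gives the bound $z\sqrt{\log(K/R)/\log M_0}$. Otherwise, use diffuse normal priors. For these, (13) holds with $u=1$ and no $o(1)$ term, which gives the bound $2z$. ∎

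### C.3 Point estimates

Let $T=\delta^{-1/2}$. For a regular index and any estimate,

$$\mathbb E\big[\min\{(\widehat\theta_k-\theta_k)^2/u,\,T\}\mid Y\big]\ge q_\delta,\qquad q_\delta=\mathbb E\min(Z_1^2,T)-\delta T.$$

This holds because a normal law is most concentrated about its mean. Note that $q_\delta\to1$ as $\delta\to0$.

Given $Y$ and any random seed, these truncated errors are independent and bounded by $T$. By Chebyshev's inequality and Lemma 3,

$$\Pr(\rho_R^2/u\ge q_\delta-2\delta)\ge1-\frac{T^2}{R\delta^2}-o(1),$$

uniformly over the window. Since $\Omega\to\infty$, the values of $R$ below any fixed bound have vanishing weight. Letting $\delta\downarrow0$ proves the lower bound in Proposition 3(1). ∎

## D A Procedure Attaining the Minimax Length

**One selected index.** Fix $\delta\in(0,\alpha/7)$, and put

$$\alpha'=\alpha-6\delta,\qquad\tau=\frac{1-\delta}v,\qquad\gamma^2=\frac\tau{1-\tau},\qquad n=\lceil R_1/\delta\rceil.$$

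For large $\Lambda$ we have $n\le R_2$. Draw $W\sim\mathcal N(0,I)$ independently of $Y$, and set $U=Y+\gamma W$ and $V=Y-W/\gamma$. Then $V-\theta\sim\mathcal N(0,I/\tau)$ is independent of $U$.

Let $I$ be uniform on the indices of the $n$ largest entries of $U$. The interval $V_I\pm z_{\alpha'/2}/\sqrt\tau$ misses $\theta_I$ with probability exactly $\alpha'$.

**From one index to a leading list.** Put $p_i=\Pr(I=i\mid Y)\le1/n$. These probabilities do not involve $\theta$. They are ordered like the $Y_i$: if $Y_i\ge Y_j$, exchanging $W_i$ and $W_j$ gives $i$ a rank in $U$ at least as good as the rank $j$ had.

With $p_{(K+1)}=0$, draw $R$ from

$$\Pr(R=r\mid Y)=r\,(p_{(r)}-p_{(r+1)}).$$

For each $i\in S_R$, draw $\widetilde V_i$ from the law of $V_i$ given $Y$ and $I=i$. This law is also free of $\theta$. Report $\widetilde V_i\pm z_{\alpha'/2}/\sqrt\tau$.

We have $\mathbb E[\mathbf 1(i\in S_R)/R\mid Y]=p_i$. The false coverage rate therefore equals the failure probability for the single index $I$, which is $\alpha'$.

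**The list length.** Let $n'=\lfloor R_2/2\rfloor$. Summation by parts gives

$$\Pr(R<R_1\mid Y)\le R_1/n\le\delta,$$

$$\Pr(R>R_2\mid Y)=R_2\,p_{(R_2+1)}+\sum_{r>R_2}p_{(r)}\le2\Pr(I\notin S_{n'}\mid Y).$$

Write $W=\sqrt\tau\,\xi+\sqrt{1-\tau}\,\zeta$, where $\xi=\sqrt{1-\tau}\,(U-\theta)$ and $\zeta=-\sqrt\tau\,(V-\theta)$. These are independent standard normal vectors, and $\zeta$ is independent of $I$. Thus $\Pr(\zeta_I>z_\delta)=\delta$, while

$$\Pr(\xi_I>\sqrt{2v\Lambda})\le\frac Kn\,e^{-v\Lambda}\le\delta.$$

It follows that $\Pr(W_I>w)\le2\delta$ for $w=\sqrt{2(1-\delta)\Lambda}+z_\delta$.

Suppose $I\notin S_{n'}$ and $W_I\le w$. Every $k\in S_{n'}$ with $W_k>w$ has $U_k>U_I$, so there are fewer than $n$ such $k$. Their number is binomial with mean $n'\bar\Phi(w)$, which is at least $R_1e^{\delta\Lambda/2}$ for large $\Lambda$. It falls below $n$ with probability $o(1)$, uniformly in $\theta$.

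Hence $\Pr(R\notin[R_1,R_2])\le5\delta+o(1)$. On that event, report $S_{R_1}$ instead, with any intervals of the same length. The modified procedure is valid for large $\Lambda$, and all its intervals have length $2z_{\alpha'/2}\sqrt{v/(1-\delta)}$. Letting $\delta\downarrow0$ completes the proof of Proposition 4. ∎

## E Correlated Estimates

### E.1 Coverage

For $\mu=\pm\lambda$, define

$$G_\mu(Y)=m+\#\{k:Y_k\ge Y_{(R+2m)}-\mu-3\varepsilon\lambda\},\qquad J=\{k:Y_k\ge Y_{(R+m)}-\mu-\varepsilon\lambda\}.$$

The counts (3) are $G_\lambda$ and $G_{-\lambda}$.

The vector $Y'=Y+\mu\Sigma\mathbf e_i$ differs from $Y$ by at most $\varepsilon\lambda$ outside $m$ coordinates. Therefore

$$Y'_{(R)}\ge Y_{(R+m)}-\varepsilon\lambda,\qquad Y'_{(R+2m)}\le Y_{(R+m)}+\varepsilon\lambda.$$

By the first inequality, $i\in S_R(Y')$ implies $i\in J$. By the second, all but at most $m$ members of $J$ satisfy $Y'_k\ge Y'_{(R+2m)}-\mu-3\varepsilon\lambda$, so $G_\mu(Y')\ge|J|$.

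This proves the analogue of (5). Lemma 1, validity, (10) and (11) follow as before.

### E.2 The conservation law

It suffices to show that $\sum_Rw_R\,\mathbb ED_R\le o(\log K)$, uniformly in $\theta$, for each fixed $\lambda$. Part 1 then follows from (10), and part 2 from (11) by letting $\lambda\to0$ slowly.

**A count bound.** For $x>0$, let $a_x(r)=\#\{k:Y_k\ge Y_{(r)}-x\}$. Suppose $Y_i\ge Y_{(r)}-x$. In $Y+2x\Sigma\mathbf e_i$, coordinate $i$ exceeds every coordinate $k\notin S_r$ with $|\Sigma_{ik}|\le\varepsilon$. It therefore has rank at most $r+m$. By (4) and (8),

$$\mathbb E\,a_x(r)\le(r+m)\exp\{2x\sqrt{2\log K}\}.\tag{14}$$

This bound is trivial when $r+m\ge K$.

**Decomposition.** Put $\lambda_\pm=\lambda(1\pm3\varepsilon)$ and $r=R+2m$. Let $a$ and $b$ be as in A.2, with lag $\lambda_-$. Then

$$D_R\le\log\frac{a(r)b(r)}{r^2}+\log\frac{a_{\lambda_+}(r)}{a(r)}+\log\Big(1+\frac m{b(r)}\Big)+\Big(\frac mr+\frac{4m}R\Big).$$

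We first sum over $2m<r\le K$ with weights $\omega_r$. The first term contributes at most one, by (6). The fourth contributes $O(\log 2m)$.

**The second term.** Let $\nu$ place mass $\omega_s$ at $Y_{(s)}$ for each $s$. Since $\omega_{s-1}\le2\omega_s$, the second term contributes at most

$$2(\nu\otimes\nu)\{(y,y'):\lambda_-\le y-y'\le\lambda_+\}.$$

Partition the line into half-open cells $I_j$ of length $x=\max(6\varepsilon\lambda,1/\log K)$. For pairs in this set, the difference between the cell indices takes at most three values. By the Cauchy–Schwarz inequality, the set has measure at most $3\sum_j\nu(I_j)^2$. Moreover,

$$\sum_j\nu(I_j)^2\le\sum_r\omega_r^2+2\sum_r\omega_r\log\frac{a_x(r)}r.$$

By (14) and Jensen's inequality, the expectation is $O(\log^22m+x\log^{3/2}K)=o(\log K)$.

**The third term.** Let $s=\lceil m\log K\rceil$, which is at most $K$ for large $K$. Ranks with $b(r)>s$ contribute $O(1)$ in total. If $b(r)\le s$, then $r\le a_\lambda(s)$. These ranks contribute at most $\log(1+m)\log\{1+a_\lambda(s)\}$. By (14), the expectation is

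$$O\big(\log2m\,\{\log2m+\sqrt{\log K}\}\big)=o(\log K).$$

**Changing the weights.** The differences $w_R-\omega_{R+2m}$ are nonnegative and sum to at most $\log(2m+1)$. By (14) and $B_R\le R+3m$, we have $\mathbb ED_R\le O(\log2m+\sqrt{\log K})$ for every $R$. Replacing $\omega_r$ by $w_R$ therefore adds at most $o(\log K)$. This proves Proposition 5. ∎
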